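# Almost-Global Fixed-Time Control on Manifolds by Continuous Static Feedback: Optimal Settling Time and the Osgood Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a continuous static feedback can bring almost every state of a constrained system to a target within a fixed time. The system is smooth and control-affine, its input set is open and convex, and the target is a compact region that can be made trapping. On any compact set of initial states, every continuous deadline exceeding the open-loop minimum time is met by a single continuous feedback, outside a closed set of measure zero. Under a generic rank condition at the equilibria, the feedback can have any modulus of continuity that violates Osgood's condition, in particular any Hölder exponent below one. Under a growth condition at infinity, which is vacuous on compact manifolds, almost-global fixed-time attractivity can be achieved exactly when every state can be steered to the target. The infimal settling bound then equals the open-loop one. No Osgood modulus suffices if all solutions must remain admissible, the state space is not contractible, and the target is contractible in it. As an application, a fully actuated spacecraft with unbounded torque and arbitrary fixed keep-out cones is brought exactly to rest at a desired attitude, in any prescribed time, from almost every state of its admissible component.

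## I. Introduction

A spacecraft that reorients itself must often keep its instruments away from bright objects and finish by a deadline. Barman, Kumar, and Gupta [1] seek a static feedback on $\mathrm{SO}(3)\times\mathbb R^3$ that does both. For this purpose they extend Polyakov's fixed-time stability [2] to an *almost-global* notion on manifolds, in which the settling time is uniformly bounded outside a null set of initial states. Exceptional states are unavoidable for continuous feedback (see, e.g., [3]). The underlying question is which systems can have this property, with what settling time, and with how regular a controller.

One class of methods keeps the feedback regular and gives up the deadline. It includes navigation functions [4] and constrained geometric controllers (see, e.g., [5], [6]). Rifford [7] constructed almost globally stabilizing feedbacks from asymptotic controllability, and Kunisch and Vásquez-Varas [8] obtained smooth feedbacks that are nearly optimal in an $L^p$ sense for nonsmooth value functions. These results give no uniform bound on the settling time, because trajectories near the exceptional set can be arbitrarily slow. For gradient systems, a non-Lipschitz rescaling bounds the delay at nondegenerate saddles [9]. Such a rescaling is not available when the system has drift.

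A second class keeps the deadline and gives up continuity. The patchy feedbacks of Ancona and Bressan [10] can be made nearly time-optimal on compact sets [11], [12], and stabilizing ones can respect state constraints [13]. Hybrid feedbacks give quasi-minimal times for driftless systems [14]. As noted in [11], [12], near-optimality from *every* state generally forces discontinuities.

This paper shows that discarding a null set is enough to obtain continuity and the deadline together. All results concern smooth control-affine systems with an open convex input set and a trapping target. The main contributions are as follows.

(i) On a compact set of initial states, one continuous feedback meets any continuous deadline above the minimum time, outside a closed null set (Theorem 2). Under a generic rank condition at the equilibria, it can have any non-Osgood modulus and be smooth off a hypersurface (Theorem 1).

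(ii) Under a growth condition at infinity, almost-global fixed-time attractivity is achievable if and only if every state can be steered to the target, and the infimal settling bound is the open-loop one. If the rank condition holds, the state space is not contractible, and the target is contractible in it, then Osgood's condition is the exact threshold for feedbacks that keep all solutions admissible (Theorem 3).

(iii) For a constant desired attitude and unbounded torque, the constrained attitude problem is solved with exact convergence, any number of instruments, and overlapping cones (Theorem 4).

The starting point, Lemma 2, is a variant of the main theorems of [11], [12]. The new step is the removal of the discontinuities. The repulsive parts of the switching surfaces become invariant surfaces that nearby trajectories leave in uniformly short time.

## II. Preliminaries and Problem Statement

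### A. Notations

The state space $\mathcal M$ is a smooth Riemannian $n$-manifold without boundary. State constraints are included by taking $\mathcal M$ to be the open admissible set. A null set is a set of zero volume. The derivative of a function $h$ along a vector field $F$ is $Fh$.

Curves on compact intervals $[0,t]$ are compared in the uniform distance, after extension by their final values, together with the difference of their durations. Limits of curves are taken along subsequences.

A smooth function $\chi:\mathbb R\to[0,1]$ is fixed with $\chi=1$ on $(-\infty,-1]$, $\chi=0$ on $[1,\infty)$, and $\chi'<0$ on $(-1,1)$. Sard's theorem and the parametric and jet transversality theorems are used in their standard forms [15].

### B. Control System and Assumptions

Consider
$$\dot x=f(x,w):=f_0(x)+\sum_{i=1}^m w_if_i(x),\qquad x\in\mathcal M,\quad w\in U,\tag{1}$$
where the $f_i$ are smooth and $U\subset\mathbb R^m$ is open and convex. Open-loop controls are piecewise continuous. A *feedback* is a continuous map $u:\mathcal M\to U$. A *solution of $u$* is a forward solution of $\dot x=F_u(x):=f(x,u(x))$, and need not be unique.

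**Assumption 1.** The target is a nonempty set $\mathcal E=\{h_*\le0\}$, where $h_*$ is smooth and $\{h_*\le 1\}$ is compact. There is a smooth feedback $v_0$ with $F_{v_0}h_*<0$ on $\{h_*=0\}$.

**Assumption 2.** $\operatorname{rank}[\partial_xf\;\;\partial_wf]=n$ on $\Lambda:=\{(x,w):f(x,w)=0\}$.

**Assumption 3.** There are a smooth proper function $H:\mathcal M\to[0,\infty)$, a smooth feedback $v_\infty$, and constants $\lambda>0$, $q>1$ such that $F_{v_\infty}H\le-\lambda H^q$ outside a compact set.

Assumption 2 says that $f$ is transverse to the zero section, so that $\Lambda$ is an $m$-manifold. It is generic, and it holds if the linearization at every equilibrium is controllable. Assumption 3 is vacuous when $\mathcal M$ is compact.

Let $T(x)\in[0,\infty]$ be the infimum of the times in which (1) can be steered from $x$ to $\mathcal E$. By Assumption 1, a trajectory that reaches $\mathcal E$ can enter $\operatorname{int}\mathcal E$ immediately afterwards. Hence $T$ is unchanged if one uses only piecewise constant controls ending in $\operatorname{int}\mathcal E$. In particular, $T$ is upper semicontinuous.

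### C. Definitions and Lemmas

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1dr/\mu(r)=\infty$. A map $u$ is *$\mu$-continuous* if, locally, $|u(x)-u(y)|\le C\mu(\operatorname{dist}(x,y))$.

Near zero, $r$ and $r\log(1/r)$ are Osgood. The moduli $r^\alpha$ with $0<\alpha<1$ and $r\log^2(1/r)$ are not.

**Definition 2.** A feedback is *safe* if every maximal solution, from every initial state, remains in $\mathcal M$ for all $t\ge0$. Following [1], a closed set is *almost-globally fixed-time attractive with bound $T_{\max}$* if it is forward invariant and, outside a null set of initial states, every solution lies in it for all $t\ge T_{\max}$. A point is *almost-globally fixed-time stable* if it has this property and is Lyapunov stable.

**Lemma 1.** *Suppose that a safe feedback $u$ makes a closed set $\mathcal E$ almost-globally fixed-time attractive with bound $T_{\max}$.*

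*(i) Then $T\le T_{\max}$ on all of $\mathcal M$.*

*(ii) Suppose also that $u$ has an Osgood modulus on $\mathcal M$, or that $\mathcal E$ is a point and $u$ has an Osgood modulus away from it. If $\mathcal E$ is contractible in $\mathcal M$, then $\mathcal M$ is contractible.*

*Proof.* Since no solution escapes, the solutions on $[0,T_{\max}]$ issuing from a compact set form a compact family [16, Ch. II]. Approximating any state by nonexceptional ones therefore gives a solution from it that lies in $\mathcal E$ at time $T_{\max}$. This proves (i).

In (ii), forward solutions are unique by Osgood's theorem [16, Ch. III] and the invariance of $\mathcal E$. The same compactness makes the semiflow continuous. On $[0,T_{\max}]$ it is a homotopy from the identity to a map into $\mathcal E$. ∎

### D. Problem Statement

Let $K\subset\mathcal M$ be compact. A *deadline* is a continuous function $\tau:K\to\mathbb R$ with $T<\tau$. Put $t_*:=\max_K\tau$. A trajectory from $x\in K$ *meets the deadline* if it reaches $\operatorname{int}\mathcal E$, within $\mathcal M$, at a time smaller than $\tau(x)$.

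The first objective is a feedback, as regular as possible, whose maximal solutions meet the deadline from almost every point of $K$. The second is a safe feedback that makes $\mathcal E$ almost-globally fixed-time attractive with a nearly minimal bound.

## III. A Nearly Time-Optimal Family of Patches

Consider smooth functions $h_0,\dots,h_N$ and smooth feedbacks $v_0,\dots,v_N$. The set $P_j=\{h_j<0\}$ is a *patch*, and $\{h_j=0\}$ is its *wall*. Patches with smaller indices are called earlier and have priority.

**Definition 3.** An *itinerary of level $j$* is a concatenation of arcs with strictly decreasing indices in $\{j,\dots,N+1\}$. An arc of index $i$ lies in $\{h_l\ge0\}$ for all $j\le l<i$. If $i\le N$, it also lies in $\{h_i\le0\}$ and is a solution of $v_i$.

In the next lemma, the use of a minimum of smooth functions and the slicing along its levels come from [11], [12]. A proof is included because smooth walls and state constraints are needed here.

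**Lemma 2.** *Under Assumption 1, for every deadline there are patches, with $h_0=h_*-\theta_0$ for some $\theta_0>0$ and with $v_1,\dots,v_N$ constant, such that the following hold.*

*(P1) The patches cover $K$. The walls are regular levels and are pairwise transverse. Each $\{h_j\le\theta\}$ is compact for small $\theta>0$.*

*(P2) $F_{v_j}h_j<0$ on $\{h_j=0\}\setminus\bigcup_{l<j}P_l$. For $j\ge1$, $F_{v_j}\ne0$ on $\{h_j\le0\}$.*

*(P3) Every itinerary of level $0$ that starts at $x\in K$ and has duration $\tau(x)$ meets the deadline.*

*Proof. Step 1: A bound on the remaining time.* Cover $K$ by finitely many compact sets $K_i$ with the following property. A right-continuous piecewise constant control $w_i$ steers an open neighborhood $O_i$ of $K_i$ into $\operatorname{int}\mathcal E$ at a time $t_i<\min_{K_i}\tau$. Let $\varphi_{i,t}$ be its flow, and let $U_0$ be the finite set of all control values used.

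Fix $\kappa>0$ with $(1+\kappa)t_i+2\kappa<\tau$ on each $K_i$. Choose a smooth $g_i\ge0$ that vanishes on $K_i$ and equals $t_*+1$ outside a compact subset of $O_i$. Define
$$W_{i,t}=(1+\kappa)(t_i-t)+g_i\circ\varphi_{i,t}^{-1},\qquad 0\le t\le t_i,$$
where the last term is extended by $t_*+1$ outside $\varphi_{i,t}(O_i)$. The *rate* of a smooth function $W$ is $\max_{v\in U_0}(-F_vW)$.

Suppose that $(i,t)$ minimizes $W_{i,t}(x)$ at some $x\notin\operatorname{int}\mathcal E$, with value at most $t_*$. Then $t<t_i$, and
$$0\le\partial_t^+W_{i,t}(x)=-(1+\kappa)-F_{w_i(t)}W_{i,t}(x).$$
So the rate of $W_{i,t}$ at $x$ is at least $1+\kappa$.

Now restrict $t$ to fine finite grids containing $0$. Relabel the resulting functions $W_1,\dots,W_I$, denote their rates by $r_i$, and put $V=\min_iW_i$. The functions $W_{i,t}$ and their rates are continuous in $(t,x)$. By compactness, for sufficiently fine grids,
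$$r_i\ge1+\kappa/2\quad\text{on the compact set } A_i:=\{W_i=V\le t_*\}\setminus\operatorname{int}\mathcal E .$$
Moreover, $V\ge0$ is Lipschitz and $V+2\kappa<\tau$ on $K$.

Choose $\theta_0\in(0,1)$ so small that $F_{v_0}h_*<0$ on $\{0\le h_*\le\theta_0\}$ and $v_0$ carries this set into $\operatorname{int}\mathcal E$ in time less than $\kappa$.

*Step 2: The patches.* Let $\Delta>0$ be small. All constants below are independent of $\Delta$. Take a maximal $\Delta$-separated subset of $\bigcup_i A_i$. A *piece* is a nonempty set
$$Q=A_i\cap\{\operatorname{dist}(\cdot,p)\le\Delta\}\cap\{(l-1)\Delta\le V\le l\Delta\},$$
labelled by $i$, a point $p$ of that subset, and an integer $l\ge1$. Choose $x_Q\in Q$, put $r_Q=r_i(x_Q)$, and choose $v_Q\in U_0$ attaining this rate. Order the pieces by increasing $l$ and, for equal $l$, by decreasing $r_Q$.

Let $\varphi^t$ be the flow of $F_{v_Q}$, and let $\widehat Q$ be the $\Delta^2$-neighborhood of $\bigcup_{0\le t\le2\Delta}\varphi^t(Q)$. Then
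$$F_{v_Q}W_i=-r_Q+O(\Delta)\le-1-\kappa/4\quad\text{on }\widehat Q.\tag{2}$$
Hence $\varphi^{2\Delta}(Q)$ lies in the open set $G_Q=\{V<\min((l-1)\Delta,t_*)\}$. This set is covered by $\operatorname{int}\mathcal E$ and earlier pieces.

Choose a smooth $\psi\ge0$ that is positive on $Q$. Take its compact support so close to $Q$ that it stays in $\widehat Q$ under $\varphi^t$, $0\le t\le 2\Delta$, and ends in $G_Q$. The function $D_Q=\int_0^{2\Delta}\exp(t)\,\psi\circ\varphi^{-t}\,dt$ is supported in $\widehat Q$, is positive on $Q$, and satisfies
$$F_{v_Q}D_Q=D_Q+\psi-\exp(2\Delta)\,\psi\circ\varphi^{-2\Delta}\ge D_Q\quad\text{outside }G_Q .$$
Put $h_Q=\theta_Q-D_Q$. Here $0<\theta_Q<\min_QD_Q$ is a regular value of $D_Q$ and of its restrictions to the earlier walls. Placing these patches after $P_0$ gives (P1) and (P2).

*Step 3: The time estimate.* We claim that
$$W_i(x)\le V(x)+C\Delta^2\tag{3}$$
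whenever $h_Q(x)\le0$ and $x$ lies in no earlier patch. Such an $x$ is within $\Delta^2$ of some $\varphi^t(y)$ with $y\in Q$ and $0\le t\le2\Delta$. Therefore
$$W_i(x)=V(y)-tr_Q+O(\Delta^2).$$
This proves (3) if $V(x)\ge V(y)$.

Otherwise $x$ belongs to a piece $Q'$ with labels $i'$ and $l'\le l$. Since $Q'$ is not earlier than $Q$, we have $l'=l$ and $r_{Q'}\le r_Q$. The rates are Lipschitz, so
$$V(x)=W_{i'}(x)\ge W_{i'}(y)-t\,r_{i'}(y)-O(\Delta^2)\ge V(y)-tr_Q-O(\Delta^2).$$
This proves (3) in the remaining case.

Every ball of radius $\Delta$ meets a bounded number of closed patches. An itinerary of duration $t$ with indices in $\{1,\dots,N\}$ therefore has at most $C(1+t/\Delta)$ arcs. Applying (2) and (3) to each arc gives
$$0\le V(x(t))\le V(x(0))-(1+\kappa/4)t+C(1+t/\Delta)\Delta^2 .$$
For small $\Delta$ this implies $t\le V(x(0))+\kappa$.

An itinerary from $x\in K$ cannot start with index $N+1$, by (P1). It thus acquires index $0$ by time $V(x)+\kappa$, and reaches $\operatorname{int}\mathcal E$ by time $V(x)+2\kappa<\tau(x)$. ∎

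Fix a compact set $B$ whose interior contains all closed patches. By (P1), (P2), and compactness, there is $\theta\in(0,\theta_0)$ with the following properties. Setting
$$X_j=B\cap\{h_l\ge-\theta\text{ for all }l<j\},$$
we have
$$F_{v_j}h_j\le-2\theta\quad\text{on }X_j\cap\{|h_j|\le2\theta\}.\tag{4}$$
In addition, $\{h_j\le2\theta\}$ is compact, and $F_{v_j}\ne0$ on it for $j\ge1$.

## IV. Design of the Continuous Fixed-Time Controller

Fix a non-Osgood modulus $\mu$. For $r\ge0$, let $\sigma(r)$ be the average of $\mu(rt)$ against a smooth probability density in $t$ supported in $(1,2)$. Extend $\sigma$ as an odd function. It is smooth away from $0$, and on $[0,\infty)$ it is concave with $\mu\le\sigma\le2\mu$. Thus
$$\Theta(r):=\int_0^r\frac{d\rho}{\sigma(\rho)}$$
is finite. As $r\downarrow0$, we have $\Theta(r)\to0$ and $\sigma(r)/r\to\infty$.

**Definition 4.** A feedback $u$ is *tame* if it is smooth outside a compact set $Z$ and, on an open neighborhood $O$ of $Z$,
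$$u(x)=\Phi\big(x,\,k(x)\,\sigma(z(x))\big).$$
Here $\Phi$, $z$, and $k\ge0$ are smooth, and $Z=\Sigma\cap\operatorname{supp}k$ with $\Sigma=\{z=0\}$. The function $g(x,r)=dz\big(f(x,\Phi(x,r))\big)$ is required to satisfy
$$g(x,0)=0,\qquad\partial_rg(x,0)>0\qquad(x\in\Sigma).\tag{5}$$
Put $Z^+=\Sigma\cap\{k>0\}$. A solution is *proper* if it avoids $Z^+$ at all positive times.

A tame feedback is $\mu$-continuous, and $\Sigma$ is a hypersurface by (5). Smooth feedbacks are tame, with $Z$ empty.

**Lemma 3.** *Let $u$ be tame.*

*(i) Near each point of $Z^+$ there is $c_0>0$ such that $\frac{d}{dt}\Theta(|z|)\ge c_0$ along solutions, wherever $z\ne0$.*

*(ii) A solution that lies in $\Sigma$ at a time $t>0$ lies in $\Sigma$ on a left neighborhood of $t$.*

*(iii) The states from which some solution meets $Z$ lie in a countable union of hypersurfaces.*

*Proof.* Near a point of $\Sigma$, (5) gives $\operatorname{sgn}(z)\dot z\ge-C|z|+C^{-1}k\,\sigma(|z|)$. Part (i) follows from $\sigma(r)/r\to\infty$, and (ii) follows from Gronwall's inequality.

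By (ii), a solution that starts outside $Z$ and meets $Z$ lies in $\Sigma\setminus Z$ at some rational time before the first meeting. Its initial state belongs to the preimage of $\Sigma\setminus Z$ under the corresponding map of the smooth local flow on $\mathcal M\setminus Z$. This proves (iii). ∎

The next lemma adds one patch on top of a tame feedback. The interpolation by $\chi$ is the usual regularization of a switching surface [17]. The terms $c$ and $\tilde k\sigma(h)$ in (7) make the repulsive part of the wall invariant and repelling in finite time.

**Lemma 4.** *Let Assumption 2 hold, and fix $0\le j\le N$ and $\delta>0$. Let $u$ be tame, and suppose that $F_u$ has at most countably many zeros in $X_{j+1}$. Then there is a tame feedback $\tilde u$ with the following properties.*

*(a) The value $\tilde u(x)$ is within $\delta$ of the segment $[u(x),v_j(x)]$, and $\tilde u=v_j$ on $\{h_j\le-\theta\}$.*

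*(b) If $j\ge1$, then $F_{\tilde u}$ has at most countably many zeros in $X_j$.*

*(c) Every proper solution of $\tilde u$ in $X_j$ of duration at most $t_*$ consists of two consecutive arcs, either of which may be absent. The first is within $\delta$ of a proper solution of $u$ in $X_{j+1}\cap\{h_j\ge-\delta\}$ of duration at most $t_*$. The second is a solution of $v_j$ in $\{h_j\le\delta\}$.*

*Proof.* Write $X=X_j$ and $v=v_j$.

*Step 1: A generic wall.* Replace $h_j$ by a nearby function $h$, with $|h-h_j|<\min(\delta,\theta/2)$, such that $\Gamma=\{h=0\}$ satisfies three conditions.

1. No zero of $F_u$ in $X_{j+1}$ lies on $\Gamma$.
2. No nonconstant integral curve of the smooth field $Y=f(\cdot,\Phi(\cdot,0))$ on $O$ lies in $\Gamma$.
3. Zero is a regular value of $(x,w)\mapsto h(x)$ on $\Lambda$.

Each condition is residual in the Whitney topology. The first excludes countably many points, and the third follows from Sard's theorem. For the second, work where $Y\ne0$. In flow-box coordinates, the equations $h=Yh=\dots=Y^nh=0$ visibly have codimension $n+1$ in the space of $n$-jets. A generic $h$ therefore satisfies them at no such point.

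Since $F_u=Y$ on $\Sigma$, conditions 1 and 2 imply that
$$\text{no solution of }u\text{ stays in }X_{j+1}\cap\Gamma\cap\Sigma\text{ on a nontrivial time interval.}\tag{6}$$
By (4), we may also assume that $b:=F_vh\le-\theta$ on $X\cap\{|h|\le\theta\}$. Note that $X\cap\{h\ge-\theta/2\}\subset X_{j+1}$.

*Step 2: Smoothing near the wall.* Let $\eta>0$ be small. Replace $k$ by $(1-\beta)k$, where the cutoff $\beta$ equals $1$ near the compact set $Z\cap\Gamma$. Support $\beta$ in a small neighborhood of this set inside $O\cap\{|h|<\eta\}$. Since $\sigma(z)$ is small there, the feedback changes by less than $\eta/2$. It remains tame, and its new singular set $Z'$ misses $\Gamma$.

Next add $\psi w$. Here $w\in\mathbb R^m$ is small, and $\psi$ is a cutoff equal to $1$ on $\Gamma$ and supported in $\{|h|<\eta\}\setminus Z'$. The resulting tame feedback $u'$ satisfies $|u'-u|<\eta$ and equals $u$ on $\{|h|\ge\eta\}$.

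Let $\Gamma^\circ=\Gamma\cap\{b<0\}$. By condition 3, $\Lambda\cap(\Gamma^\circ\times U)$ has codimension $n$ in $\Gamma^\circ\times U$. The map
$$(x,r,w)\mapsto\big(x,\,(1-r)u'(x)+rv(x)\big),\qquad x\in\Gamma^\circ,\quad 0<r<1,$$
is a submersion into $\Gamma^\circ\times U$. The pairs $(x,r)$ form an $n$-manifold. By parametric transversality, we can fix $w$ so that at most countably many of them are mapped into $\Lambda$.

*Step 3: The new feedback.* Put $a=F_{u'}h$. Choose a smooth cutoff $\tilde k$ with compact support in $\{a>0,\ b<0\}\setminus Z'$, equal to $1$ near $X\cap\Gamma\cap\{a\ge\eta\}$. Choose a smooth function $c$ with $|c|\le1$ and $\chi(c)=a/(a-b)$ near $\operatorname{supp}\tilde k$. For $0<e<\eta/2$, define
$$\tilde u=(1-s)u'+sv,\qquad s=\chi\Big(c+\frac he+\tilde k\,\sigma(h)\Big).\tag{7}$$
Then $s=0$ for $h\ge2e$, and $s=1$ for $h\le-2e$. Take $e$ so small that the *layer* $\{|h|\le2e\}$ misses $Z'$. Property (a) is immediate.

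The singular set of $\tilde u$ is the disjoint union of the compact sets $Z'\cap\{h>0\}$ and $\Gamma\cap\operatorname{supp}\tilde k$. Near the first, $\tilde u=u'$. Near the second, Definition 4 holds with $z=h$ and
$$g(x,r)=(a-b)\big[\chi(c)-\chi(c+h/e+r)\big].$$
Thus $\tilde u$ is tame.

For small $e$, we have $\tilde k=1$ on $X\cap\{|h|\le2e,\ a\ge\eta\}$. On $\operatorname{supp}\tilde k$, the function $c$ ranges in a compact subset of $(-1,1)$. Monotonicity of $\chi$ therefore gives $c_1>0$, independent of $e$, with
$$\operatorname{sgn}(h)\,F_{\tilde u}h\ge c_1\sigma(|h|)\quad\text{on }X\cap\{|h|\le2e,\ a\ge\eta\}.\tag{8}$$

To prove (b), consider a zero of $F_{\tilde u}$ in $X$. It cannot have $h\le-2e$, because $F_v\neq0$ there. If $h\ge\eta$, it is a zero of $F_u$ in $X_{j+1}$. If it lies in the layer and $a\ge\eta$, then (8) gives $h=0$ and $0<s<1$. Step 2 leaves at most countably many such points.

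In the remaining cases, $|h|\le\eta$, and either $s=0$, or $a<\eta$ and $(1-s)a+sb=0$. Either way $s\le\eta/\theta$, so $F_{\tilde u}=F_u+O(\eta)$. By condition 1, this does not vanish for small $\eta$. Hence (b) holds.

*Step 4: The interpolation acts only briefly.* Let $x(\cdot)$ be a proper solution of $\tilde u$ as in (c). Let $t_1$ be the first time at which $h\le-2e$, or the final time if there is none. After $t_1$ the solution remains in $\{h\le-2e\}$ and follows $v$, since $b<0$ on the boundary of this set in $X$.

We claim that, for $e$ small in terms of the preceding choices, all such solutions satisfy
$$\int_0^{t_1}s(x(t))\,dt\le 5\eta t_*/\theta.\tag{9}$$

Speeds in $X$ are bounded independently of $e$. So $[0,t_1]$ can be divided into intervals, whose number is bounded independently of $e$ and of the solution, with two properties. On each interval, $a$ varies by less than $\eta$. On the part of each interval spent in the layer, $c+\tilde k\sigma(h)$ varies by less than $\eta/(\theta\max|\chi'|)$, once $e$ is small. On each interval, either $a\ge\eta$ throughout or $a\le2\eta$ throughout.

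In the first case, properness gives $h\ne0$ at positive times. By (8), the solution spends time at most $\Theta(2e)/c_1$ in the layer during that interval.

In the second case, $\dot h\le2\eta-\theta s$ in the layer. Suppose that $s\ge4\eta/\theta$ at some time $t'$. As long as $h$ does not exceed its value at $t'$, formula (7) gives $s\ge3\eta/\theta$, and hence $\dot h\le-\eta$. Thus $h$ keeps decreasing at this rate, and the rest of the interval has length at most $4e/\eta$.

Each interval therefore contributes to the integral at most $4\eta/\theta$ times its length, plus $\Theta(2e)/c_1+4e/\eta$. The latter quantity tends to zero with $e$, which proves (9).

*Step 5: Limits are proper.* Suppose that (c) fails along a sequence $\eta\to0$, with $e$ chosen as above. The offending first arcs $x_\eta$ have a limit $x$ in $X\cap\{h\ge0\}$. By (9), $\tilde u(x_\eta)-u(x_\eta)\to0$ in $L^1$. So $x$ is a solution of $u$, and it suffices to show that it is proper.

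Suppose that $x(t)\in Z^+$ for some $t>0$, where $Z^+$ refers to $u$. By Lemma 3(ii), $x$ stays in $Z^+$ on a short interval ending at $t$. By (6), $h(x)>0$ on a nontrivial compact subinterval of its interior.

On that subinterval, $h(x_\eta)>\eta$ for small $\eta$. There $x_\eta$ is a solution of the unmodified feedback $u$ that avoids $Z^+$. Since $k>0$ nearby, $z(x_\eta)\ne0$. Lemma 3(i) shows that $\Theta(|z(x_\eta)|)$ increases by an amount bounded below independently of $\eta$. This contradicts $z(x_\eta)\to0$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\tau$ be a deadline on a compact set $K$, and let $\mu$ be a non-Osgood modulus. Then there are a $\mu$-continuous feedback $u$ and a compact set $\mathcal N\subset K$ such that:*

*(i) $u=v_0$ on $\mathcal E$, and $u$ is smooth outside a compact subset of a hypersurface;*

*(ii) $\mathcal N$ lies in a countable union of hypersurfaces;*

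*(iii) from each point of $K\setminus\mathcal N$, the solution is unique, meets the deadline, and then stays in $\mathcal E$.*

*Proof.* We construct, by downward induction on $j$, a sequence of tame feedbacks $u_j^\nu$ with three properties.

- It is bounded on $B$, uniformly in $\nu$.
- If $j\ge1$, each $F_{u_j^\nu}$ has at most countably many zeros in $X_j$.
- Every limit, as $\nu\to\infty$, of proper solutions of $u_j^\nu$ in $X_j$ with durations at most $t_*$ is an itinerary of level $j$.

For $j=N+1$, take a constant control whose field has isolated zeros. It exists by Assumption 2 and parametric transversality.

To pass from $j+1$ to $j$, apply Lemma 4 to $u_{j+1}^\nu$ with $\delta=1/\nu$. By (c), a limit consists of an itinerary of level $j+1$ in $\{h_j\ge0\}$, followed by a solution of $v_j$ in $\{h_j\le0\}$. This is an itinerary of level $j$.

Suppose that each $u_0^\nu$ has a maximal proper solution from some $x_\nu\in K$ that misses the deadline. Stop it at time $\tau(x_\nu)$ or when it leaves $\operatorname{int}B$, whichever comes first. A limit of these curves is an itinerary of level $0$ from some $x\in K$. It stays in the closed patches, hence in $\operatorname{int}B$, so its duration is $\tau(x)$. By (P3) it meets the deadline. Then so do nearby curves of the sequence, a contradiction.

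Choose $u=u_0^\nu$ whose maximal proper solutions from $K$ all meet the deadline. Part (i) follows from Lemma 4(a) and tameness. It also makes $\mathcal E$ forward invariant.

The points of $K$ whose solution meets the deadline without first touching $Z$ form a relatively open set. Let $\mathcal N$ be its complement in $K$, so that (iii) holds. A solution that avoids $Z$ is proper, so Lemma 3(iii) gives (ii). ∎

Assumption 2 serves to keep the equilibria off the later walls. It fails for nonholonomic vehicles and for a spacecraft with two torques. For such systems a continuous feedback is obtained by an infinite sequence of smooth corrections. In the next lemma, it is essential that the same $\delta$ appears in (a) and (b).

**Lemma 5.** *Let Assumption 1 hold, let $\tau$ be a deadline on $K$, and let $\varepsilon>0$. There are $\delta\in(0,\varepsilon)$, a smooth feedback $u$ equal to $v_0$ on $\mathcal E$, and a relatively open set $G\subset K$ with $\operatorname{vol}(K\setminus G)<\varepsilon$, such that the closed $\delta$-neighborhood of $u(\mathcal M)$ lies in $U$ and:*

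*(a) for every feedback $\bar u$ with $|\bar u-u|\le\delta$, all maximal solutions from $G$ meet the deadline;*

*(b) from every point of $K$, some trajectory with $|w(t)-u(x(t))|\le\delta/2$ meets the deadline.*

*Proof.* Put $h_{N+1}=-1$, and let $u_{N+1}=v_{N+1}$ be a constant control. Define
$$u_j=u_{j+1}+\chi(h_j/e_j)(v_j-u_{j+1}),\qquad u=u_0,$$
with widths $0<e_j\le\delta<\theta$. All control values used lie in a compact convex set $U_1\subset U$ that does not depend on the widths. Also, $u=v_0$ on $\mathcal E$. We first choose $\delta$ so that (a) holds for all widths, and then choose the widths to obtain (b).

*(a)* From a point of $\bigcup_j P_j$, follow the feedback $v_i$ of its earliest patch until an earlier wall $\{h_j=0\}$ is met. Then switch to $v_j$, and continue in the same way. Call the point *regular* if it lies on no wall, and each switch occurs on exactly one wall, with $F_{v_i}h_j<0$. By (P2), the resulting curve is then an itinerary.

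Almost every point is regular, by induction on $i$. The case $i=0$ is clear. The orbits of $F_{v_i}$ that are tangent to a wall fill a null set, by Sard's theorem. So do those that meet the intersection of two walls, by (P1). On an earlier wall $\{h_j=0\}$, consider the remaining switching points whose continuation is not regular. Their short forward orbits under the transverse field $F_{v_j}$ consist of nonregular points of index $j$. They therefore form a null subset of the wall, and their $F_{v_i}$-orbits fill a null set.

Now let $\delta\to0$, with arbitrary widths and arbitrary $\bar u$. By the closure theorem for upper semicontinuous convex-valued inclusions [18, §7], every limit of solutions of $\bar u$ in $B$ solves
$$\dot x\in\operatorname{conv}\{F_{v_i}(x):\ h_i(x)\le0,\ \ h_l(x)\ge0\text{ for }l<i\}.$$
From a regular point, the only solution of this inclusion is the itinerary above. Indeed, between switches the right-hand side is locally a single smooth field. Near a switch it involves only $F_{v_i}$ and $F_{v_j}$, and both strictly decrease $h_j$.

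The stopping argument in the proof of Theorem 1 now gives, for each regular point of $K$, a neighborhood and a $\delta$ for which (a) holds. Finitely many such neighborhoods cover a compact set of regular points of nearly full volume in $K$. This fixes $G$ and $\delta$. Decrease $\delta$, if needed, so that $\delta<\varepsilon$ and the closed $\delta$-neighborhood of $U_1$ lies in $U$.

*(b)* Put $\delta'=\delta/(2N+2)$, and fix $\rho\in(0,1)$ with $\rho\operatorname{diam}U_1\le\delta'$. By downward induction on $j$, we construct a sequence of choices of $e_j,\dots,e_N$. For each choice we select one trajectory from each state, either of duration $t_*$ or nonextendable, with two properties.

- Its control is $u_j(x(t))+d(t)$, where $d$ is piecewise continuous and right-continuous, and $|d|\le(N+1-j)\delta'$.
- Along the sequence, every limit of initial segments of selected trajectories lying in $X_j$ is an itinerary of level $j$.

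For $j=N+1$, take $d=0$. For the inductive step, write $s=\chi(h_j/e_j)$. Once the trajectory leaves $X_j$ or reaches $\{s=1\}$, apply $u_j$ itself. Before that, use the following rules.

1. From a state with $s\le\rho$, follow the selected trajectory of level $j+1$ until it is about to enter $\{s>\rho\}$. At that time the right derivative of $h_j$ is nonpositive. Freeze $d$ and apply $(1-s)(u_{j+1}+d)+sv_j$.
2. From a state with $\rho<s<1$ and $F_{u_j}h_j\le0$, apply $u_j$ with $s$ replaced by $\min(1,s+\rho)$.
3. From a state with $\rho<s<1$ and $F_{u_j}h_j>0$, apply $u_j$ with $s$ replaced by $s-\rho$, until $s=\rho$. Then use rule 1.

These rules increase the bound on $d$ by at most $\delta'$.

The derivative $\dot h_j$ is affine in the weight given to $v_j$, and is at most $-2\theta$ at weight one, by (4). Freeze this affine function at the start of a maneuver. In the last phase of rule 1 and in rule 2, its value is at most $-2\rho\theta$ as long as $s$ has not decreased. In rule 3, its value is at least $2\rho\theta$ as long as $s$ has not increased.

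The true affine function differs from the frozen one by less than $\rho\theta$ over a time independent of $e_j$. For small $e_j$, each maneuver is therefore monotone in $h_j$ and lasts at most $2e_j/(\rho\theta)$.

Apart from these maneuvers, an initial segment in $X_j$ consists of an initial segment of a selected trajectory of level $j+1$ in $X_j\cap\{h_j\ge-e_j\}\subset X_{j+1}$, followed by a solution of $v_j$ in $\{h_j\le0\}$. Letting $e_j\to0$ fast enough along the sequence completes the induction. At $j=0$, (P3) and the stopping argument give (b) for some choice of widths. ∎

**Theorem 2.** *Let Assumption 1 hold, and let $\tau$ be a deadline on a compact set $K$. Then there are a continuous feedback $u$, equal to $v_0$ on $\mathcal E$, and a compact null set $\mathcal N\subset K$ such that every maximal solution from $K\setminus\mathcal N$ meets the deadline and then stays in $\mathcal E$.*

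*Proof.* Lemma 5 with $\varepsilon=1/2$ gives $u^1$, $\delta_1$, and $G_1$. Given $u^\nu$ and $\delta_\nu$, consider the control-affine system
$$\dot x=f(x,u^\nu(x)+w),\qquad|w|<\delta_\nu.$$
It satisfies Assumption 1 with the zero feedback. By Lemma 5(b), $\tau$ is still a deadline on all of $K$.

Apply Lemma 5 to this system with $\varepsilon=2^{-\nu-1}$. This gives $G_{\nu+1}$, $\delta_{\nu+1}$, and a smooth correction $w^{\nu+1}$ that vanishes on $\mathcal E$ and satisfies $|w^{\nu+1}|+\delta_{\nu+1}<\delta_\nu$. Put $u^{\nu+1}=u^\nu+w^{\nu+1}$.

The sequence converges uniformly to a feedback $u$ with $|u-u^\nu|\le\delta_\nu$ for every $\nu$. By Lemma 5(a), all maximal solutions of $u$ from every $G_\nu$ meet the deadline. Take $\mathcal N=K\setminus\bigcup_\nu G_\nu$. ∎

**Remark 1.** Assumption 1 can be dropped if the aim is only to reach an open set $\mathcal T$ before the deadline. By compactness, the open-loop end points can be taken in the interior of a compact smooth domain $\mathcal E\subset\mathcal T$. Add unconstrained inputs along fields $\zeta Y_i$, where the $Y_i$ span the tangent spaces and $\zeta\ge0$ is smooth, positive on $\mathcal E$, and supported in $\mathcal T$. Then Assumption 1 holds, and Assumption 2 is preserved. The added inputs have no effect before $\mathcal T$ is reached, so they can be discarded.

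The global result is stated next.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and put $\overline T=\sup_{\mathcal M}T$.*

*(i) A safe continuous feedback making $\mathcal E$ almost-globally fixed-time attractive exists if and only if every state can be steered to $\mathcal E$. In that case $\overline T$ is finite and is the infimum of the achievable bounds $T_{\max}$.*

*(ii) If every state can be steered to $\mathcal E$ and Assumption 2 holds, then for every non-Osgood modulus $\mu$, every bound $T_{\max}>\overline T$ is achieved by a safe $\mu$-continuous feedback equal to $v_0$ on $\mathcal E$.*

*(iii) Under the hypotheses of (ii), suppose that $\mathcal E$ is contractible in $\mathcal M$ and that $\mathcal M$ is not contractible. Then a safe $\mu$-continuous feedback making $\mathcal E$ almost-globally fixed-time attractive exists if and only if*
$$\int_0^1\frac{dr}{\mu(r)}<\infty.$$

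*Proof.* Lemma 1 gives the necessity statements and the lower bound $T_{\max}\ge\overline T$. Conversely, suppose that $T$ is finite everywhere, and fix $\varepsilon>0$.

Choose $\rho_0$ so large that $K_0=\{H\le\rho_0\}$ contains $\mathcal E$, the inequality of Assumption 3 holds on $\{H\ge\rho_0\}$, and $\rho_0^{1-q}/(\lambda(q-1))<\varepsilon$. Every solution of $v_\infty$ then reaches $K_0$ in time less than $\varepsilon$. Since $T$ is upper semicontinuous, it is bounded on $K_0$. Hence $\overline T<\infty$.

By compactness, there is a compact set $K_1\supset K_0$ within which every point of $K_0$ can be steered to $\mathcal E$ in time less than $\overline T+\varepsilon$. Choose a smooth compactly supported $\zeta:\mathcal M\to[0,1]$ equal to $1$ on $K_1$, and consider
$$\dot x=f\big(x,\,(1-\zeta)v_\infty+\zeta w\big),\qquad w\in U.\tag{10}$$
This system satisfies Assumption 1. It also inherits Assumption 2. Indeed, $F_{v_\infty}\ne0$ where $\zeta=0$, and the change of input is a local diffeomorphism where $\zeta>0$.

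Take $\rho_0<\rho_1<\rho_2$ with $\operatorname{supp}\zeta\subset\{H<\rho_1\}$. The constant $\overline T+2\varepsilon$ is a deadline for (10) on $K=\{H\le\rho_2\}$. Theorem 2, or Theorem 1 in case (ii), gives a feedback $\tilde u$ and a null set $\mathcal N$.

Put $u=(1-\zeta)v_\infty+\zeta\tilde u$. This feedback is safe, because $H$ is proper and decreases on $\{H\ge\rho_1\}$.

A solution from outside $K$ follows the smooth flow of $v_\infty$ across $\{\rho_1<H<\rho_2\}$ before time $\varepsilon$. The states that this flow carries into $\mathcal N$ at some rational time form a null set. Hence almost every solution visits $K\setminus\mathcal N$ before time $\varepsilon$, and lies in $\mathcal E$ from time $\overline T+3\varepsilon$ on. ∎

## V. Results and Discussions

The theorems are now applied to the rigid spacecraft
$$\dot R=R\omega^\times,\qquad J\dot\omega=-\omega\times J\omega+w.\tag{11}$$
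The constraints are $y_i^\top Rg_i<\cos\vartheta_i$ for $i=1,\dots,p$. Here the $g_i$ are unit boresights and the $y_i$ are fixed unit inertial directions. The boresights may differ, and the cones may overlap. Let $\mathcal Q\subset\mathrm{SO}(3)$ be the connected component of the admissible set that contains a constant desired attitude $R_d$. Put $\mathcal M=\mathcal Q\times\mathbb R^3$.

**Example 1:** Consider first three unbounded torques.

**Theorem 4.** *Let $U=\mathbb R^3$. For every $T_f>0$ and $\alpha\in(0,1)$, a safe, locally $\alpha$-Hölder feedback makes $(R_d,0)$ almost-globally fixed-time stable on $\mathcal M$ with bound $T_f$. If $\mathcal Q$ is not contractible, no safe feedback that is locally Lipschitz away from $(R_d,0)$ achieves any finite bound. This is always the case when there is a single boresight.*

*Proof.* Assumption 2 holds because the derivative of (11) with respect to $(\omega,w)$ is onto. Every smooth curve in $\mathcal Q$ is a trajectory for some torque, so $T\equiv0$ for any nonempty target.

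To verify Assumption 3, let $\Psi=\prod_i(\cos\vartheta_i-y_i^\top Rg_i)^{-1}$. This function is positive and proper on $\mathcal Q$. Being semialgebraic, it has finitely many critical values. Write $\dot\Psi=P(R)\cdot\omega$, and choose a smooth map $\Omega:\mathcal Q\to\mathbb R^3$ equal to $-2\Psi^2P/|P|^2$ where $\Psi$ is large.

Put $S=\omega-\Omega(R)$, and let $v_\infty$ be the torque that gives $\dot S=-P-|S|^2S$. The proper function $H=\Psi+|S|^2/2$ satisfies
$$\dot H=P\cdot\Omega-|S|^4\le C-2\Psi^2-|S|^4\le C-H^2 .$$
So Assumption 3 holds.

In local coordinates $\xi$ centered at $R_d$, a smooth change of input gives $\ddot\xi=w'$. For $\beta<1$ close to $1$, the law
$$w_i'=-\operatorname{sgn}(\xi_i)|\xi_i|^{\beta/(2-\beta)}-\operatorname{sgn}(\dot\xi_i)|\dot\xi_i|^{\beta}$$
is locally $\alpha$-Hölder. It makes the origin finite-time stable, with settling time tending to zero at the origin [19]. Denote the corresponding torque by $v_f$. By Kurzweil's converse theorem [20], this closed loop has a smooth strict Lyapunov function $L$ near the equilibrium.

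Take $\mathcal E=\{L\le\ell\}$, with $\ell$ so small that the settling time on $\mathcal E$ is less than $T_f/3$. Let $v_0$ be a smooth feedback approximating $v_f$ on $\mathcal E$, with $F_{v_0}L<0$ on $\{\ell/2\le L\le\ell\}$. Assumption 1 holds. Theorem 3(ii), with $\mu(r)=r^\alpha$, gives a safe feedback that brings almost every state to $\mathcal E$ within time $T_f/3$.

Inside $\mathcal E$, replace $v_0$ by a convex combination of $v_0$ and $v_f$ with smooth weights. Take it equal to $v_0$ near $\partial\mathcal E$ and to $v_f$ on $\{L\le\ell'\}$, where $\ell/2<\ell'<\ell$. In the intervening shell, $L$ decreases at a rate bounded below independently of $\ell'$. For $\ell'$ close to $\ell$, the shell is crossed in time less than $T_f/3$. This proves the first assertion.

The second assertion is Lemma 1(ii). With a single boresight $g$, the map $R\mapsto Rg$ makes $\mathcal Q$ a principal circle bundle over a connected open subset of $\mathbb S^2$. Thus $\mathcal Q$ is either $\mathrm{SO}(3)$ or a product with a circle, and is not contractible. ∎

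**Remark 2.** A matched disturbance torque bounded by $\bar d$ is rejected exactly by the integral sliding mode of [21], at the price of three controller states and a discontinuous term. Let $u$ be the feedback of Theorem 4. Set $\dot\pi=-\omega\times J\omega+u(R,\omega)$, with $\pi(0)=J\omega(0)$, and $S_1=J\omega-\pi$. Apply the torque $u-\gamma S_1/|S_1|$ with $\gamma>\bar d$. Then $\frac{d}{dt}|S_1|^2\le-2(\gamma-\bar d)|S_1|$, so $S_1\equiv0$. Every Filippov solution is therefore a solution of the undisturbed loop, with the same settling bound and the same exceptional set.

**Remark 3.** The admissible set of [1] has one boresight $g$ and also excludes $\operatorname{tr}(R_d^\top R)=-1$. The map $R\mapsto Rg$ sends it onto the sphere with the closed caps and the point $-R_dg$ removed. The shortest rotation from $R_dg$ defines a continuous section of this map. With two or more disjoint cones, that admissible set is therefore not contractible.

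For constant $R_d$, the reduced dynamics on the regularized sliding manifold of [1] are locally Lipschitz. By Lemma 1, they cannot both keep that set invariant and reach a small neighborhood of $R_d$ in fixed time from almost every attitude. The combined guarantee stated in [1] thus cannot hold in these configurations. Theorem 4 obtains such a guarantee through non-Lipschitz behavior away from the target.

**Example 2:** Suppose that the torque is restricted to a bounded open convex set, or that only two torques are available. In the latter case, $(R_d,0)$ cannot be asymptotically stabilized by smooth static feedback, even locally [22].

Let $\mathcal T$ be any open neighborhood of $(R_d,0)$. Let $K$ be a compact set of states that can be steered to $\mathcal T$ without violating the constraints. By Theorem 2 and Remark 1, one continuous feedback performs these maneuvers from almost every point of $K$, within any continuous deadline above the minimum time. With three bounded torques, Assumption 2 holds, and the feedback can have any non-Osgood modulus.

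## VI. Conclusions

For smooth control-affine systems with open convex input sets, continuous static feedback comes arbitrarily close to the open-loop minimum time on compact sets, outside a closed null set. For trapping targets, under a growth condition at infinity, this characterizes almost-global fixed-time attractivity and identifies the infimal settling bound. Under a generic rank condition every non-Osgood modulus suffices, whereas a safe Osgood feedback with a contractible target forces the state space to be contractible.

The results are existence theorems for time-invariant targets and give no useful bound on the gains. Whether Assumption 2 can be removed from Theorem 1 is not settled here.
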